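# Attainable rates for the information stochastic gradient estimation of MGGD scatter: The limits of predetermined step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information stochastic gradient (ISG) is a Riemannian online method for fitting elliptically-contoured distributions. Its mean-square error is known to be $O(1/n)$, under the hypothesis that its estimates never leave a compact set. This paper determines what step-sizes can achieve without that hypothesis. It considers the last iterate of the unprojected method, with arbitrary deterministic non-negative step-sizes, for the scatter matrix of an $m$-variate generalized Gaussian distribution (MGGD) of known location and known shape $\beta$.

If $\beta\le1$ or $m=1$, no step-sizes give a mean-square error $O((\log n)^C/n)$ for every true scatter matrix. Precisely, for non-decreasing $\omega(n)=O(n^{1-p})$, $p>0$, the rate $\omega(n)/n$ is attainable if and only if $\omega$ eventually dominates a fractional iterate of the logarithm, of order less than one. If $\beta>1$ and $m\ge2$, the best rate of the squared error, in probability, is $1/\log^*n$. For Gaussian data and step-sizes $1/n$, the method started at the true parameter has mean-square error $n^{-0.2807\ldots+o(1)}$. Projection onto slowly expanding balls restores the rate $O(1/n)$ in all cases.

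**Keywords:** elliptically-contoured distribution, Riemannian information gradient, step-size, lower bound, fractional iteration.

## 1. Introduction

Multivariate generalized Gaussian distributions (MGGD) are among the most widely used elliptically-contoured distributions in signal and image processing. Their scatter matrix is usually estimated by a fixed-point iteration, which reads the whole dataset at every step [3]. For large datasets, Zhou, Said and Berthoumieu [1], following [2], proposed the information stochastic gradient (ISG). This method combines the natural gradient [4] with the geodesic updates of Riemannian stochastic optimisation [5], and reads each sample once.

Two properties are put forward in [1]. First, step-sizes require no tuning: when the shape $\beta$ is known, any sequence $a/n$ with $a>1/2$ gives mean-square error $O(1/n)$. Second, convergence is global for every $\beta>0$, because the Kullback-Leibler divergence is geodesically convex. However, the propositions behind both statements assume that the estimates remain in a compact set. For MGGD, the first update already leaves any given compact set with positive probability. It is therefore natural to ask whether this assumption can be removed, possibly by using other step-sizes.

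Existing results do not answer this question. The global analysis of Riemannian stochastic approximation in [6] requires a mean field of at most linear growth, whereas the MGGD gradient grows exponentially with the distance. Fast growth is a known source of instability. Asi and Duchi [7, Section 3] observe that gradient descent on $e^x+e^{-x}$, with polynomially decreasing step-sizes, diverges from distant initial points. Untuned step-sizes cause large transient errors [8], and rare overshoots destroy the moments of Euler schemes with superlinear coefficients [9]. These negative results concern particular families of step-sizes.

Lower bounds over all step-size sequences are known for other problems. For least squares, the last iterate loses a factor depending on the condition number [10]. For non-smooth Lipschitz functions, the optimal dimension-free rates with unknown horizon are $\sqrt{\log n/n}$ in the convex case [11], and $\log n/n$ in the strongly convex case [12]. Time-uniform rates for smooth convex functions are studied in [13]. These are worst-case bounds over a class of objectives, with losses of constant or logarithmic type.

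The present paper gives matching upper and lower bounds over all step-size sequences, for the MGGD model in any fixed dimension. The losses are larger, and of a different kind. Two mechanisms are responsible.

- **When $\beta\le1$ or $m=1$**, an estimate can increase very quickly, but only decrease slowly. Later step-sizes must be large enough to repair an early overshoot, and these larger step-sizes create further overshoots. As a result, their partial sums must satisfy an inequality resembling $\Gamma(e^k)\ge e^{\Gamma(k)}$. The attainable mean-square rates are then described exactly by fractional iterates of the logarithm (Propositions 1 and 2, Corollary 1). This already holds for the variance of a scalar Gaussian.
- **When $\beta>1$ and $m\ge2$**, an overshoot in one direction causes a collapse in the others, and hence an exponentially larger overshoot. Consistency is still possible. However, it requires that, for infinitely many $N$, all but about $\log^*N$ of the first $N$ step-sizes be negligible. The optimal rate in probability is $1/\log^*n$ (Propositions 4 and 5).

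Sections 2 and 3 define the problem and introduce the necessary concepts. Section 4 states the results, which are proved in the appendices.

## 2. The estimation problem

### 2.1. The MGGD family

Let $\mathcal P_m$ be the set of $m\times m$ symmetric positive definite matrices, and let $\dagger$ denote the transpose. The centred MGGD with scatter $\Sigma\in\mathcal P_m$ and shape $\beta>0$ has density

$$p(x;\Sigma)\propto(\det\Sigma)^{-1/2}\exp\left(-\tfrac12\delta^\beta\right),\qquad \delta=x^\dagger\Sigma^{-1}x .$$

The Gaussian distribution corresponds to $\beta=1$. The samples $x_1,x_2,\dots$ are independent, with density $p(\cdot\,;\Sigma^*)$, and only $\Sigma^*$ is unknown. Two cases will be distinguished:

$$\textbf{Case I: }\ \beta\le1\ \text{ or }\ m=1;\qquad\qquad\textbf{Case II: }\ \beta>1\ \text{ and }\ m\ge2 .$$

### 2.2. Problem formulation

Fix an initial value $\Sigma_0\in\mathcal P_m$. A *schedule* is any deterministic sequence of step-sizes $\gamma_n\ge0$. It may depend on $m,\beta,\Sigma_0$, and need not be monotone or bounded. Let $\Sigma_n$ be the resulting ISG estimates, and $d$ the information distance, both recalled below. Write

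$$\Gamma_n=\sum_{i=1}^n\gamma_i,\qquad d_n=d(\Sigma_n,\Sigma^*),\qquad R_n(\Sigma^*)=\mathbb E\,d_n^2 .$$

A rate $r_n$ is called *attainable* if a single schedule gives $R_n(\Sigma^*)=O(r_n)$ for every $\Sigma^*$. The implied constant may depend on $\Sigma^*$ in any way. The problem is to find the attainable rates, and their analogue in probability.

## 3. Necessary geometric and asymptotic concepts

### 3.1. The information gradient

A tangent vector $u$ at $\Sigma$ is represented by the symmetric matrix $V=\Sigma^{-1/2}u\Sigma^{-1/2}$. Put $V^\parallel=(\operatorname{tr}V/m)I$ and $V^\perp=V-V^\parallel$. With $|\cdot|$ the Frobenius norm, the Fisher information metric is [1, 14]

$$\|u\|^2=J_1|V^\perp|^2+J_2|V^\parallel|^2,\qquad J_1=\frac{m+2\beta}{2(m+2)},\quad J_2=\frac\beta2 .$$

It makes $\mathcal P_m$ a Hadamard manifold of bounded curvature, with geodesics $t\mapsto\Sigma^{1/2}e^{tV}\Sigma^{1/2}$. The distance $d(\Sigma,I)$ is comparable to $|\log\Sigma|$.

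Let $w=\Sigma^{-1/2}x/\sqrt\delta$, a unit vector, and $G=\frac12(\beta\delta^\beta ww^\dagger-I)$. The information gradient of $\log p(x;\Sigma)$ is represented by $G^\perp/J_1+G^\parallel/J_2$, which equals

$$U(\Sigma,x)=\delta^\beta\,(b_1ww^\dagger+b_2I)-\frac1\beta I,\qquad b_1=\frac{\beta(m+2)}{m+2\beta},\quad b_2=\frac{1-\beta}{m+2\beta}. \tag{1}$$

Its expectation represents $-\nabla D(\Sigma)$, where $D(\Sigma)=\mathbb E\log[p(x;\Sigma^*)/p(x;\Sigma)]$. The ISG method [1, Algorithm 2] is

$$\Sigma_n=\Sigma_{n-1}^{1/2}\exp\big(\gamma_nU(\Sigma_{n-1},x_n)\big)\Sigma_{n-1}^{1/2}. \tag{2}$$

Note that $b_1+mb_2=1$. When $m=1$, the pair $(b_1,b_2)$ will be replaced by $(1,0)$, which leaves $U$ unchanged. Then $b_2\ge0$ in Case I, and $b_2<0$ in Case II.

### 3.2. Fractional iterates

Define the super-logarithm $A:[0,\infty)\to[0,\infty)$ as in [15], by

$$A(t)=t\quad(0\le t\le1),\qquad A(e^t)=A(t)+1\quad(t\ge0).$$

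It differs by at most $1$ from $\log^*t$, the number of logarithms needed to bring $t$ into $[0,1]$. It is an increasing $C^1$ bijection, with $A(t)\le t$ and $tA'(t)=A'(\log t)$ for $t\ge1$. In particular, $A'$ is non-increasing and tends to $0$.

Following Abel's classical construction (see [16]), put

$$\exp_r(t)=A^{-1}\big(A(t)+r\big),\qquad L_\varepsilon(t)=\exp_\varepsilon(\log t).$$

Then $\exp_1=\exp$ and $\exp_r\circ\exp_{r'}=\exp_{r+r'}$, for $r,r'\ge0$. Thus $L_\varepsilon$ is the iterate of the logarithm of order $1-\varepsilon$. For example, $L_{1/2}(L_{1/2}(t))=\log t$ for large $t$.

For every $C>0$, $A(t^C)-A(t)=A(\log\log t+\log C)-A(\log\log t)\to0$. Hence $\exp_r$ eventually exceeds every power, when $r>0$. For $0<\varepsilon<1$, it follows that $L=L_\varepsilon$ satisfies, as $t\to\infty$,

$$\log t=L(t)^{o(1)},\qquad L(t)=t^{o(1)},\qquad \log L(t)=L(\log t). \tag{3}$$

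Moreover, $L$ is slowly varying, meaning that $L(2t)/L(t)\to1$. Indeed, since $uA'(u)$ is non-increasing for $u\ge1$,

$$\frac{tL'(t)}{L(t)}=\frac{A'(\log t)}{A'(\log L(t))}\le\frac{\log L(t)}{\log t}\longrightarrow0 .$$

## 4. The limits of the ISG method

### 4.1. Mean-square rates in Case I

The first proposition shows that a schedule with a polynomial rate at all true parameters loses more than any power of $\log n$ at each of them. This includes $\Sigma^*=\Sigma_0$.

**Proposition 1 (lower bound).** *In Case I, assume that a schedule and a number $p>0$ satisfy $R_n(\Sigma^*)=O(n^{-p})$ for every $\Sigma^*$. Then there is $\varepsilon\in(0,1)$ such that, for every $\Sigma^*$ and all sufficiently large $n$,*

$$\max_{k\le n}\,kR_k(\Sigma^*)\ge L_\varepsilon(n).$$

*In particular, $R_n(\Sigma^*)\ge L_\varepsilon(n)/n$ for infinitely many $n$.*

The proof is in Appendix B. Conversely, $\varepsilon$ can be made arbitrarily small.

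**Proposition 2 (matching schedules).** *In Case I, let $\varepsilon\in(0,1)$ and $\gamma_n=L_\varepsilon(n)^{1/2}/n$. Then $R_n(\Sigma^*)=O(\gamma_n)$ for every $\Sigma^*$.*

The proof is in Appendix C. In Case I, each $R_k$ is finite, and $L_\varepsilon/L_{\varepsilon/2}\to\infty$. The two propositions therefore give the following characterisation.

**Corollary 1.** *In Case I, let $\omega$ be positive and non-decreasing, with $\omega(n)=O(n^{1-p})$ for some $p>0$. The rate $\omega(n)/n$ is attainable if and only if there is $\varepsilon>0$ such that $\omega(n)\ge L_\varepsilon(n)$ for all sufficiently large $n$.*

By (3), the rate $(\log n)^C/n$ is not attainable for any $C$, while $\exp((\log n)^c)/n$ is attainable for every $c\in(0,1)$. There is no best rate in this class, since $\varepsilon$ can always be decreased. Fractional iterates also arise, from a comparable self-composition of bounds, in circuit complexity [17].

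The next proposition concerns the schedules used in [1]. Here, $\gamma_{\mathrm E}=0.5772\ldots$ is Euler's constant.

**Proposition 3 (step-sizes $a/n$).**

1. *In Case I, if $\gamma_n=a/n$ with $a>1$, then $\log R_n(\Sigma^*)/\log n\to0$ for every $\Sigma^*$.*
2. *Let $\beta=1$ and $\gamma_n=1/n$. Let $\lambda$ be the smallest eigenvalue of $(\Sigma^*)^{-1}\Sigma_0$, and $\kappa=\frac12e^{-\gamma_{\mathrm E}}\lambda$. If $\kappa\le1$, then $R_n(\Sigma^*)=n^{-\kappa+o(1)}$.*

The proof is in Appendix D. For $\Sigma_0=\Sigma^*$, the exponent is $\kappa=0.2807\ldots$, in every dimension. These lower bounds come from rare early overshoots, which a Monte Carlo experiment of moderate size may miss.

### 4.2. Rates in probability in Case II

In Case II, the loss affects typical runs as well as moments.

**Proposition 4 (lower bound).** *In Case II, there is $c=c(m,\beta)>0$ such that, for every schedule which is not identically zero, and all $\Sigma_0,\Sigma^*$,*

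$$\limsup_{n\to\infty}\ \mathbb P\big(d_n^2\ge c/A(n)\big)>0 .$$

*Moreover, suppose $d_n\to0$ in probability for one pair $(\Sigma_0,\Sigma^*)$. Then, for every $\zeta>0$, there are arbitrarily large $N$ such that deleting at most $A(N)$ of the numbers $\gamma_1,\dots,\gamma_N$ leaves a sum of at most $\zeta$.*

The proof is in Appendix E. The second statement excludes all the usual schedules.

**Corollary 2.** *In Case II, let $\gamma_n=a(n+n_0)^{-q}$, with $a>0$, $n_0\ge0$ and $0\le q\le1$. Then $\Sigma_n$ does not converge to $\Sigma^*$ in probability, even if $\Sigma_0=\Sigma^*$.*

Thus, the global convergence of ISG asserted in [1, Section 4.3] does not hold in Case II. This does not contradict Propositions 2 and 3 of [1], which assume bounded estimates.

The bound of Proposition 4 is attained. Put $n_1=1$, $\gamma_1=1$, and, for $j\ge1$,

$$r_j=\exp_{2n_j}(n_j),\quad N_j=\lceil\exp_3(r_j)\rceil,\quad n_{j+1}=N_j^4,\qquad \gamma_n=\frac1{n+N_j}\quad(n_j<n\le n_{j+1}). \tag{4}$$

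**Proposition 5 (matching schedule).** *For the decreasing schedule (4), and all $m,\beta,\Sigma_0,\Sigma^*$, the sequence $A(n)\,d_n^2$ is bounded in probability.*

The proof is in Appendix F.

### 4.3. Recovering the rate $1/n$

The losses above disappear if the gradient is bounded, or if expanding projections are used. The latter are a standard device in stochastic approximation [18], and require no prior bound on $\Sigma^*$.

**Proposition 6.** *Let $\gamma_n=a/n$ with $a>1/2$. Then $R_n(\Sigma^*)=O(1/n)$ for every $\Sigma^*$, in both of the following situations.*

1. *The model is any centred MGGD of known shape, and the $n$-th update (2) is followed by nearest-point projection onto the closed geodesic ball of centre $\Sigma_0$ and radius $\log\log(n+2)$.*
2. *The model is a centred Student-T with known degrees of freedom, and its ISG method is used without projection.*

The proof is in Appendix G. Table 1 summarises the results. The lower bounds concern the last iterate of (2). They make no claim about averaged estimates or data-dependent step-sizes.

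**Table 1.** Rates of $d_n^2$ with predetermined step-sizes.

| Model and method | Attained for every $\Sigma^*$ | Impossible |
|---|---|---|
| MGGD, Case I | $O(L_\varepsilon(n)/n)$ in mean, for any given $\varepsilon>0$ | one schedule doing so for all $\varepsilon>0$ |
| MGGD, Case II | $O(1/\log^*n)$ in probability | $o(1/\log^*n)$ in probability, for a non-zero schedule |
| MGGD, expanding projections | $O(1/n)$ in mean | |
| Student-T | $O(1/n)$ in mean | |

## Appendix A. Preliminary lemmas

The transformations $x\mapsto Bx$, $\Sigma\mapsto B\Sigma B^\dagger$ preserve $d$ and commute with (2). Therefore, **all proofs take $\Sigma^*=I$**, and varying $\Sigma^*$ amounts to varying $\Sigma_0$. The smallest and largest eigenvalues of $\Sigma_0$ are denoted $\lambda$ and $\Lambda$. Positive constants $c,C$ may change from line to line, and never depend on time indices. Let $\mathcal F_n=\sigma(x_1,\dots,x_n)$.

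The law of $x_n$ is now rotation-invariant. The variable $T_n=|x_n|^{2\beta}$ is independent of $x_n/|x_n|$, and has a $\chi^2$ distribution with $m/\beta$ degrees of freedom. Hence

$$\mathbb Ee^{T/4}<\infty,\qquad \mathbb P(T\ge t)\ge ce^{-t}\ \ (t\ge0),\qquad \mathbb P(T\le t)\ge ct^{m/(2\beta)}\ \ (0\le t\le1). \tag{5}$$

Put $\delta_n=x_n^\dagger\Sigma_{n-1}^{-1}x_n$, $s_n=\gamma_n\delta_n^\beta$ and $S_n=s_1+\dots+s_n$. Taking the trace in (1) gives

$$y_n:=\log\det\Sigma_n=y_0+S_n-\frac m\beta\Gamma_n,\qquad |y_n|\le Cd_n. \tag{6}$$

Also, with $Q(\Sigma)=1+(\operatorname{tr}\Sigma^{-1})^\beta$ and $T=|x|^{2\beta}$,

$$|U(\Sigma,x)|\le CQ(\Sigma)(1+T),\qquad Q(\Sigma)\le Ce^{Cd(\Sigma,I)}. \tag{7}$$

**Lemma 1.** *If the schedule is not identically zero and $d_n\to0$ in probability, then $\gamma_n\to0$ and $\Gamma_n\to\infty$.*

*Proof.* By (6), $\gamma_n(\delta_n^\beta-m/\beta)\to0$ in probability. Since $\delta_n^\beta$ converges in law to the continuous variable $T$, this forces $\gamma_n\to0$.

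Let $j$ be the first index with $\gamma_j>0$. If $\Gamma_\infty<\infty$, then $\inf_{n\ge j}y_n\ge y_0+s_j-m\Gamma_\infty/\beta$. This exceeds $1$ with positive probability, a contradiction. ∎

The next lemma shows that the noise of recent steps is still present in the estimate.

**Lemma 2.** *There are $\eta,c_1>0$, depending only on $m,\beta$, such that, if $k<l$ and $\Gamma_l-\Gamma_k\le2\eta$,*

$$\mathbb P\Big(d_l^2\ge c_1\sum_{k<i\le l}\gamma_i^2\Big)\ge c_1\,\mathbb P(d_k\le\eta).$$

*Proof.* All constants below depend only on $m,\beta$, provided $\eta$ is small. Condition on $\Sigma_k$, with $d_k\le\eta$. Put

$$X_i=\Sigma_i-I,\qquad h=\sum_{k<i\le l}\gamma_i^2,\qquad u=|X_k|+\sqrt h\le C\eta .$$

We may assume $h>0$. Let $\tau$ be the first $i\ge k$ with $|X_i|>1/2$.

On $\{\tau\ge i\}$, Taylor expansion of (2), together with (5) and (7), gives

$$X_i-X_{i-1}=\gamma_i\,\Sigma_{i-1}^{1/2}U(\Sigma_{i-1},x_i)\Sigma_{i-1}^{1/2}+E_i,$$

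where $E_i$ has conditional $L^4$ norm at most $C\gamma_i^2$. The matrix multiplying $\gamma_i$ has conditional mean $-\nabla D(\Sigma_{i-1})=O(|X_{i-1}|)$. Its conditional variance is bounded below. Indeed, $\operatorname{tr}U=\delta_i^\beta-m/\beta$, and $\delta_i^\beta$ is $T_i$ times an independent factor in $[c,C]$.

Thus the increment has conditional mean $O(\gamma_i|X_{i-1}|+\gamma_i^2)$. Its centred part has conditional second moment between $c\gamma_i^2$ and $C\gamma_i^2$, and fourth moment at most $C\gamma_i^4$.

Write the Doob decomposition $X_{i\wedge\tau}=X_k+M_i+B_i$, with $M$ a martingale. For $k\le i\le l$,

$$\|M_i\|_{L^2}\le C\sqrt h,\qquad \|B_i\|_{L^2}\le C\eta\max_{k\le j\le l}\|X_{j\wedge\tau}\|_{L^2}+Ch .$$

For small $\eta$, it follows that the maximum is at most $Cu$. Consequently,

$$\|B_l\|_{L^2}\le C\eta u,\qquad \mathbb P(\tau\le l)\le C\eta^2. \tag{8}$$

By orthogonality of martingale increments,

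$$\mathbb E|X_k+M_l|^2\ge|X_k|^2+ch\,\mathbb P(\tau>l)\ge cu^2 .$$

The Burkholder and Minkowski inequalities give $\mathbb E|X_k+M_l|^4\le Cu^4$. By the Paley-Zygmund inequality, $\mathbb P(|X_k+M_l|\ge c'u)\ge c'$, with $c'>0$ independent of $\eta$.

For small $\eta$, (8) now shows that $c'u/2\le|X_l|\le1/2$ with probability at least $c'/2$. On this event, $d_l^2\ge ch$. ∎

The upper bounds use a Lyapunov function. Its analysis relies on curvature comparison, as in [5], and on the known geodesic convexity of $D$ [1, 19].

**Lemma 3.** *Let $\alpha\in(0,2)$. There are $\theta,C>0$ and $c_2\in(0,1/2]$ such that $F(\Sigma)=\cosh(\theta d(\Sigma,I))-1$ satisfies*

$$\mathbb E[F(\Sigma_n)\mid\mathcal F_{n-1}]\le(1-\alpha\gamma_n)F(\Sigma_{n-1})+C\gamma_n^2\qquad\text{whenever }\ \gamma_nQ(\Sigma_{n-1})^2\le c_2 .$$

*Proof.* Consider a unit-speed geodesic $e^{tV}$, where $V$ has eigenvalues $v_i$. In an eigenbasis of $V$,

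$$\varphi(t):=D(e^{tV})=\text{const}+\frac t2\operatorname{tr}V+\frac12\,\mathbb E\Big(\sum_i (x^{(i)})^2e^{-tv_i}\Big)^\beta .$$

The sum is log-convex in $t$, so $\varphi$ is convex. Also, $\varphi'(0)=0$ and $\varphi''(0)=1$, because the Hessian of $D$ at the true parameter is the information metric.

Fix $\alpha'\in(\alpha,2)$. By convexity, and compactness of the unit sphere, there is $t_0>0$ such that $\varphi'(t)\ge\frac{\alpha'}2\min(t,t_0)$, for all $V$ and $t\ge0$. Take $\theta=2/t_0$ and write $d=d(\Sigma,I)$. Since $\tanh(t/2)\le\min(t/2,1)$,

$$\langle\nabla F,\nabla D\rangle\ge\frac{\alpha'}2\sinh(\theta d)\min(\theta d,2)\ge\alpha'F .$$

If the sectional curvature is at least $-k_0^2$, the Hessian comparison theorem gives $\operatorname{Hess}d\le k_0\coth(k_0d)\le k_0+1/d$. Hence $\operatorname{Hess}F\le C(1+F)$. Along a geodesic of length $t$, the function $1+F$ increases by a factor of at most $e^{\theta t}$.

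For small $c_2$, Taylor's formula along the update, with (5) and (7), therefore gives

$$\mathbb E[F(\Sigma_n)\mid\mathcal F_{n-1}]\le(1-\alpha'\gamma_n)F+C\gamma_n^2Q^2(1+F),$$

where $F$ and $Q$ are evaluated at $\Sigma_{n-1}$. Considering $d\le1$ and $d>1$ separately shows that $Q^2(1+F)\le C+CQ^2F$. It remains to choose $c_2$ so that $Cc_2\le\alpha'-\alpha$. ∎

Below, $F_n=F(\Sigma_n)$. Note that $d_n^2\le CF_n$.

## Appendix B. Proof of Proposition 1

Put $g_i=\gamma_ie^{\Gamma_{i-1}}$, so that $\sum_{i\le k}g_i\le e^{\Gamma_k}-1$. In Case I, $0\preceq b_1ww^\dagger+b_2I\preceq I$. Therefore,

$$e^{-\gamma_i/\beta}\,\Sigma_{i-1}\preceq\Sigma_i\preceq e^{s_i-\gamma_i/\beta}\,\Sigma_{i-1}. \tag{9}$$

Iterating these inequalities gives

$$s_i\le\lambda^{-\beta}g_iT_i,\qquad d_n\le C(1+\Gamma_n+S_n). \tag{10}$$

In particular, every $R_n$ is finite. The next lemma bounds the probability that $j-1$ small samples, followed by a large one, cause an error which survives until time $n$.

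**Lemma 4.** *In Case I, for $j\le n$ with $\gamma_j>0$,*

$$-\log\mathbb P(y_n\ge1)\le Cj(1+\Gamma_j)+\frac{(e\Lambda)^\beta}{g_j}\Big(C+\frac m\beta\Gamma_n\Big), \tag{11}$$

*where $C$ depends only on $m,\beta,\Sigma_0$.*

*Proof.* Require that $T_i\le\min(1,\lambda^\beta)e^{-\Gamma_j}$ for all $i<j$. By (5), this has probability at least $e^{-Cj(1+\Gamma_j)}$.

On this event, (10) gives $S_{j-1}\le1$. By (9), $\Sigma_{j-1}\preceq e\Lambda e^{-\Gamma_{j-1}/\beta}I$, and so $s_j\ge(e\Lambda)^{-\beta}g_jT_j$. By (6), $y_n\ge1$ as soon as

$$T_j\ge\frac{(e\Lambda)^\beta}{g_j}\Big(1+|y_0|+\frac m\beta\Gamma_n\Big).$$

Independence and (5) complete the proof. ∎

Under the hypothesis of Proposition 1, the schedule is not identically zero, so Lemma 1 applies. By (6) and Markov's inequality, the left-hand side of (11) is at least $p\log n-C$.

**Step 1: $\Gamma_n/\log n\to\infty$.** Let $j$ be the first index with $\gamma_j>0$, so that $g_j=\gamma_j$. Applying (11) with $\Sigma_0=\Lambda I$ gives

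$$\liminf_{n\to\infty}\frac{\Gamma_n}{\log n}\ge\frac{p\beta\gamma_j}{m(e\Lambda)^\beta}.$$

The same schedule serves every true parameter, so $\Lambda$ may be taken arbitrarily small.

**Step 2: a functional inequality.** Fix $\Sigma_0=I$. Since the schedule is bounded, $e^{\Gamma_i}-e^{\Gamma_{i-1}}\le Cg_i$. For large $k$, there is thus some $j\le k$ with $g_j\ge ce^{\Gamma_k}/k$. Using $\Gamma_j\le Ck$ in (11),

$$p\log n\le Ck^2+Cke^{-\Gamma_k}(1+\Gamma_n)\qquad(n\ge k).$$

Consequently, for all large $k$,

$$\log n\ge k^3\quad\Longrightarrow\quad\Gamma_n\ge e^{\Gamma_k}. \tag{12}$$

Put $H(t)=\Gamma_{\lceil\exp(t/4)\rceil}$. For large $t$, we have $e^t/4\ge\lceil e^{t/4}\rceil^3$. By (12) and Step 1, there is $t_1\ge1$ such that

$$H(e^t)\ge e^{H(t)}\quad\text{and}\quad H(t)\ge2t\qquad(t\ge t_1).$$

The first inequality shows that $A(H(t))-A(t)$ does not decrease when $t$ is replaced by $e^t$. By the second, this difference is at least $A(2t)-A(t)$. On the compact interval $[t_1,e^{t_1}]$, it is therefore at least some $2\varepsilon\in(0,1)$.

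The images of this interval under the iterates of $\exp$ cover $[t_1,\infty)$. Thus $H(t)\ge\exp_{2\varepsilon}(t)$ for all $t\ge t_1$. For large $n$, this yields

$$\Gamma_n\ge H(\log n)\ge L_{2\varepsilon}(n). \tag{13}$$

**Step 3: large step-sizes leave noise.** Fix any $\Sigma_0$, and put $Y_n=1+\max_{k\le n}kR_k$. By Lemma 1, all large integers can be divided into consecutive blocks $(k,l]$ such that

$$\eta\le\Gamma_l-\Gamma_k\le2\eta,\qquad \mathbb P(d_k\le\eta)\ge1/2 .$$

For a block with $l\le n$, Lemma 2 and the Cauchy-Schwarz inequality give

$$\frac{Y_n}l\ge R_l\ge c\sum_{k<i\le l}\gamma_i^2\ge\frac{c\eta^2}{l-k}.$$

Hence $\log(l/k)\ge(l-k)/l\ge c/Y_n$. At most $CY_n\log n$ blocks end by time $n$, and so $\Gamma_n\le CY_n\log n$.

For large $n$, we have $L_{2\varepsilon}(n)=\exp_\varepsilon(L_\varepsilon(n))\ge L_\varepsilon(n)^3$ and $L_\varepsilon(n)\ge\log n$. Then (13) gives $Y_n\ge cL_\varepsilon(n)^2$, which proves the first assertion. The second follows because each $R_k$ is finite and $L_\varepsilon$ increases to infinity. ∎

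## Appendix C. Proof of Proposition 2

The main point is that small eigenvalues recover quickly, however large the others may be. Put $z_k=(\operatorname{tr}\Sigma_k^{-1})^{-\beta}$.

**Lemma 5.** *In Case I, let $\gamma_n=\omega(n)/n$, where $\omega$ is positive, non-decreasing, slowly varying, and eventually at least $1$. There is $c_3>0$ such that*

$$\mathbb P(z_k<c_3)\le e^{-c\sqrt k}\quad\text{for large }k,\qquad\qquad \mathbb E\,d_n^4\le n^{o(1)}.$$

*Proof.* Slow variation gives $\omega(k)=k^{o(1)}$ and $\Gamma_k=k^{o(1)}$. With $P=\Sigma_{i-1}^{-1}$, inversion of (2) yields

$$\Sigma_i^{-1}=e^{\gamma_i/\beta-b_2s_i}\Big(P-(1-e^{-b_1s_i})\frac{Px_ix_i^\dagger P}{\delta_i}\Big). \tag{14}$$

Thus $Z_i=e^{\Gamma_i}z_i$ is non-decreasing.

Let $v$ be an $\mathcal F_{i-1}$-measurable unit eigenvector of $P$, for its largest eigenvalue. Call step $i$ *good* if $|v^\dagger x_i|\ge1$ and $|x_i|\le2$. By rotation invariance, these events are independent, with a common probability $q>0$. At a good step,

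$$\frac{|Px_i|^2}{\delta_i}\ge\frac{\operatorname{tr}P}{4m},\qquad s_i\ge\frac{\gamma_i}{m^\beta z_{i-1}} .$$

Taking traces in (14), and using $(1-t)^{-\beta}\ge1+\beta t$, shows that at a good step

$$Z_i\ge Z_{i-1}+c\min(Z_{i-1},g_i). \tag{15}$$

Let $W=\lfloor1/(2\gamma_k)\rfloor$. For large $k$, we have $\sqrt k\le W\le k/2$. On the window $k-W<i\le k$, we also have $\gamma_k/2\le\gamma_i\le2\gamma_k$, and hence

$$g_i\ge u:=\tfrac12\gamma_ke^{\Gamma_k-1}.$$

By Hoeffding's inequality, the window contains at least $qW/2$ good steps, except with probability $e^{-q^2W/2}$.

While $Z<u$, each good step in the window multiplies $Z$ by at least $1+c$. Since $Z\ge z_0$, there are at most $C(1+\Gamma_k)=o(W)$ such steps. Each remaining good step adds at least $cu$, by (15). Therefore $Z_k\ge cWu\ge c_3e^{\Gamma_k}$, which is the first assertion.

Since $1/z_k\le e^{\Gamma_k}/z_0$ always holds, it follows that $\sup_k\mathbb Ez_k^{-4}<\infty$. Now $s_i\le\gamma_iT_i/z_{i-1}$ gives $\|S_n\|_{L^4}\le C\Gamma_n$. The second assertion follows from (10). ∎

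Take $L=L_\varepsilon$ and $\omega=L^{1/2}$. Let $n$ be large, and $K=\lceil(\log n)^4\rceil$.

**Step 1: the size of early overshoots.** Put $\ell=L(\log n)$, so that $\omega(n)=e^{\ell/2}$. By (3) and slow variation,

$$\log L(K)=L(\log K)\sim L(\log\log n)=\log\ell .$$

Hence $\Gamma_K\le\omega(K)(1+\log K)=\ell^{1/2+o(1)}$. Using (3) again,

$$e^{\Gamma_K}\log n=\omega(n)^{o(1)}. \tag{16}$$

For $K\le k\le n$, define the decreasing events

$$\mathcal G_k=\Big\{\max_{i\le K}T_i\le20\log n\Big\}\cap\big\{z_i\ge c_3\ \text{ for }K\le i<k\big\}.$$

By (5) and Lemma 5, $\mathbb P(\mathcal G_n^c)\le n^{-4}$. The Cauchy-Schwarz inequality then gives

$$\mathbb E[d_n^2;\mathcal G_n^c]\le n^{-2+o(1)}. \tag{17}$$

On $\mathcal G_K$, (10) and (16) give $d_K\le Ce^{\Gamma_K}\log n=o(\omega(n))$.

**Step 2: their repair.** Apply Lemma 3 with $\alpha=1$, and put $f_k=\mathbb E[F_k;\mathcal G_k]$. For $k>K$, the event $\mathcal G_k$ belongs to $\mathcal F_{k-1}$, and $Q(\Sigma_{k-1})\le1+1/c_3$ on it. Therefore,

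$$f_k\le(1-\gamma_k)f_{k-1}+C\gamma_k^2 .$$

Since $\omega$ increases to infinity, $\gamma_{k-1}\le\gamma_kk/(k-1)\le\gamma_k(1+\gamma_k/2)$. With the same constant $C$, this implies

$$f_k-2C\gamma_k\le(1-\gamma_k)(f_{k-1}-2C\gamma_{k-1}).$$

Thus $f_n\le2C\gamma_n+f_Ke^{-(\Gamma_n-\Gamma_K)}$.

By Step 1, $f_K\le e^{o(\omega(n))}$. On the other hand, $\Gamma_n-\Gamma_K\ge\omega(n/2)/2\ge\omega(n)/3$. The last term is therefore at most $e^{-\omega(n)/4}=o(1/n)$. Together with (17), this proves $R_n=O(\gamma_n)$. ∎

## Appendix D. Proof of Proposition 3

**Item 1.** For fixed $j$, (6) and (11) give $\liminf\log R_n/\log n\ge-C/g_j$, with $C$ independent of $j$. Since $a>1$, we have $g_j\to\infty$. The reverse bound $R_n\le n^{o(1)}$ follows from Lemma 5.

**Item 2.** Here $(b_1,b_2)=(1,0)$, and $g_j=e^{\Gamma_{j-1}}/j$ increases to $e^{\gamma_{\mathrm E}}$.

*Lower bound.* Fix $j\ge1$ and $t>0$. Let $v$ be a unit eigenvector of $\Sigma_0$ for the eigenvalue $\lambda$. By (10), the event $S_{j-1}\le t$ has positive probability. On this event, (9) gives

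$$s_j\ge e^{-t}g_j(v^\dagger x_j)^2/\lambda .$$

The matrix $\exp(\gamma_jU(\Sigma_{j-1},x_j))$ has the eigenvalue $e^{s_j-\gamma_j}$. Using (9) before and after step $j$, we get $\lambda_{\max}(\Sigma_n)\ge\lambda e^{s_j-\Gamma_n}$. Thus $d_n\ge c$ whenever $s_j\ge\log n+C$.

Since $v^\dagger x_j$ is standard normal and independent of $\mathcal F_{j-1}$,

$$R_n\ge n^{-e^t\lambda/(2g_j)+o(1)}.$$

Letting $t\to0$ and $j\to\infty$ gives $\liminf\log R_n/\log n\ge-\kappa$.

*Upper bound.* Fix $r\in(0,\kappa)$, and put $\Phi(\Sigma)=\operatorname{tr}(\Sigma+\Sigma^{-1})-2m$ and $\Phi_k=\Phi(\Sigma_k)$. Since $r<1$, we have $d(\Sigma,I)^2\le C\Phi(\Sigma)^r$. Here $\mathbb EU=\Sigma^{-1}-I$. In terms of the eigenvalues $\lambda_i$ of $\Sigma$,

$$\operatorname{tr}\big[(\Sigma-\Sigma^{-1})\,\mathbb EU\big]=-\sum_i\frac{(\lambda_i-1)^2(\lambda_i+1)}{\lambda_i^2}\le-\Phi(\Sigma).$$

Expand $\operatorname{tr}(\Sigma e^{\gamma U})+\operatorname{tr}(\Sigma^{-1}e^{-\gamma U})$ to second order, using (5) and (7). For large $k$, on $\{z_{k-1}\ge c_3\}$, this gives

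$$\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\le(1-1/k)\Phi_{k-1}+C(1+\Phi_{k-1})/k^2 .$$

Let $K=\lceil(\log n)^4\rceil$, and now put

$$\mathcal G_k=\{z_i\ge c_3\text{ for }K\le i<k\},\qquad f_k=\mathbb E[\Phi_k\mathbf 1_{\mathcal G_k}\mid\mathcal F_K].$$

Then $kf_k\le(1+C/k^2)(k-1)f_{k-1}+C/k$, and hence $f_n\le C(K\Phi_K+\log n)/n$. The bound (17) still holds. By conditional Jensen,

$$R_n\le Cn^{-r}\,\mathbb E(K\Phi_K+\log n)^r+n^{-2+o(1)}. \tag{18}$$

It remains to bound $\mathbb E\Phi_K^r$. By (9), $\operatorname{tr}\Sigma_K^{-1}\le CK$. By (2),

$$e^{\Gamma_k}\operatorname{tr}\Sigma_k-e^{\Gamma_{k-1}}\operatorname{tr}\Sigma_{k-1}=g_kT_k\,\frac{e^{s_k}-1}{s_k}\le CT_ke^{T_k/(2\kappa)},$$

because $s_k\le g_kT_k/\lambda\le T_k/(2\kappa)$. The right-hand side has a finite moment of order $r$, since $T_k$ is $\chi^2_m$ and $r<\kappa$.

Subadditivity of $t\mapsto t^r$ now gives $\mathbb E\Phi_K^r\le CK$. By (18), $R_n\le n^{-r+o(1)}$. Let $r$ increase to $\kappa$. ∎

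## Appendix E. Proof of Proposition 4

If $d_n$ does not tend to $0$ in probability, the first assertion is immediate, because $A(n)\to\infty$. Assume from now on that it does. By Lemma 1, $\gamma_n\to0$ and $\Gamma_n\to\infty$.

The proof follows a chain of overshoots. An arbitrary schedule might interrupt this chain, using a very small step-size which happens to match the current overshoot. Step 1 shows that such a match is unlikely.

Put $b=-b_2>0$, $\nu_n=\log\lambda_{\max}(\Sigma_n^{-1})$ and $\rho_n=\|\log\Sigma_n\|_{\mathrm{op}}$. Since $m\ge2$, the largest eigenvalue of $\exp(-\gamma_nU(\Sigma_{n-1},x_n))$ is $e^{bs_n+\gamma_n/\beta}$. Therefore, (2) gives

$$|\nu_n-bs_n|\le\rho_{n-1}+\gamma_n,\qquad |\nu_n-\nu_{n-1}|+|\rho_n-\rho_{n-1}|\le C(s_n+\gamma_n). \tag{19}$$

Write $\delta_i^\beta=e^{\beta\nu_{i-1}}\xi_i$. Then $|v^\dagger x_i|^{2\beta}\le\xi_i\le T_i$, where $v$ is a leading unit eigenvector of $\Sigma_{i-1}^{-1}$. The variable $v^\dagger x_i$ has a fixed, bounded conditional density. Together with (5), this gives

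$$\mathbb P\big(|\log\xi_i|>t\mid\mathcal F_{i-1}\big)\le Ce^{-ct}. \tag{20}$$

**Step 1: resonant sizes are rare.** Define the deterministic set

$$\mathcal R=\big\{s\ge1:\ |\beta bs+\log\gamma_i|<s^{2/3}\ \text{ for some }i\le s^{1/8}\text{ with }\gamma_i>0\big\}.$$

For $t\ge1$, its intersection with $[t,2t]$ has length at most $Ct^{1/8+2/3}$. Summing over dyadic intervals,

$$\int_{\mathcal R\cap[t,\infty)}\frac{ds}s\le Ct^{-1/5}.$$

Let $\gamma_i>0$. Given $\mathcal F_{i-1}$ and the direction of $x_i$, the variable $\log s_i$ is a translate of $\log T_i$, whose density is bounded. Hence

$$\mathbb P\big(s_i\in\mathcal R,\ s_i\ge t\mid\mathcal F_{i-1}\big)\le Ct^{-1/5}. \tag{21}$$

**Step 2: one overshoot causes the next.** Fix a large number $\sigma_0$. The constants below do not depend on it. Say that a *burst* of size $s=s_n$ occurs at time $n$ if

$$s\ge\max(\sigma_0,\ n^8,\ \rho_{n-1}^2)\qquad\text{and}\qquad s\notin\mathcal R .$$

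By (19), a burst satisfies $\nu_n=bs+O(\sqrt s)$ and $\rho_n\le Cs$. Since $s\notin\mathcal R$, each index $i$ with $n<i\le s^{1/8}$ is of one of two kinds:

$$\text{small: }\ \gamma_i\le e^{-\beta bs-s^{2/3}},\qquad\qquad\text{large: }\ \gamma_i\ge e^{-\beta bs+s^{2/3}} .$$

Call the burst *final* if there is no large index. Otherwise, let $n'$ be the first large index, which is $\mathcal F_n$-measurable.

Suppose that $|\log\xi_i|\le\sqrt s$ for $n<i\le n'$. As long as $|\nu_{i-1}-\nu_n|\le1$, we have

$$s_i=\gamma_i\,e^{\beta bs+O(\sqrt s)} .$$

At a small index, this gives $s_i+\gamma_i\le2e^{-s^{2/3}/2}$. There are at most $s^{1/8}$ such indices. By (19) and induction, $\nu_i$ and $\rho_i$ stay within $1$ of $\nu_n$ and $\rho_n$, for $n\le i<n'$. At the large index,

$$s_{n'}\ge e^{s^{2/3}-C\sqrt s}\ge e^{\sqrt s}\ge\max\big(\sigma_0,\ (n')^8,\ \rho_{n'-1}^2\big).$$

So $n'$ is again a burst, unless $s_{n'}\in\mathcal R$. By (20) and (21), the conditional probability that this continuation fails is at most

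$$Cs^{1/8}e^{-c\sqrt s}+Ce^{-\sqrt s/5}\le1/s .$$

**Step 3: the structure of the schedule.** Let $j$ be the first index with $\gamma_j>0$. The variable $s_j$ has a positive density on $(0,\infty)$, and $\int_{\mathcal R}ds/s<\infty$. Thus a burst occurs at time $j$ with positive probability.

Starting from this burst, repeat Step 2 until a continuation fails or a final burst is reached. The sizes at least double, so the total conditional probability of failure is at most $2/\sigma_0<1$.

On an infinite chain, $\nu_i\to\infty$, and hence $d_i\to\infty$. This has probability zero, because $d_i\to0$ in probability. Therefore, with positive probability, the chain ends in a final burst.

Fix one such outcome. Denote its sizes by $\sigma_1,\dots,\sigma_r$, so that $\sigma_1\ge\sigma_0$ and $\sigma_{h+1}\ge e^{\sqrt{\sigma_h}}$. Put $N=\lfloor\sigma_r^{1/8}\rfloor$.

Every index $i\le N$ is a burst time of the chain, or precedes $j$, or is small relative to the preceding burst. After deleting the $r$ burst times, the step-sizes up to $N$ thus sum to at most

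$$\sum_{h=1}^r\sigma_h^{1/8}e^{-\beta b\sigma_h}\le\sum_{h=1}^r\frac1{\sigma_h}\le\frac2{\sigma_0}.$$

To bound $r$, put $u_h=\sqrt{\sigma_h}/4$. Then $u_{h+1}\ge e^{2u_h}/4\ge e^{u_h}$. For large $\sigma_0$, we also have $A(u_1)\ge2$ and $u_r\le e^N$. Hence

$$r+1\le A(u_r)\le A(N)+1 .$$

These conclusions concern only the deterministic schedule and the integer $N\ge\lfloor\sigma_0^{1/8}\rfloor$. Since $\sigma_0$ is arbitrarily large, the second assertion of the proposition follows.

**Step 4: the error at time $N$.** Apply that assertion with $\zeta=\eta/2$, where $\eta$ is given by Lemma 2. For each of the resulting large integers $N$, let $k$ be the largest index with $\Gamma_N-\Gamma_k\ge\eta$. Then $k\to\infty$ with $N$, and eventually $\Gamma_N-\Gamma_k\le2\eta$.

In $(k,N]$, some set of at most $A(N)$ step-sizes has sum at least $\eta/2$. By the Cauchy-Schwarz inequality,

$$\sum_{k<i\le N}\gamma_i^2\ge\frac{\eta^2}{4A(N)} .$$

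Lemma 2 gives $\mathbb P\big(d_N^2\ge c_1\eta^2/(4A(N))\big)\ge c_1/2$ for infinitely many $N$. ∎

## Appendix F. Proof of Proposition 5

By (7) and $\gamma_i\le1$,

$$d_i\le d_{i-1}+C(1+T_i)e^{Cd_{i-1}} .$$

With probability tending to $1$, $\max_{i\le n}T_i\le n$. On this event, for large $n$ and $i\le n$, the bound $d_{i-1}\le u$ with $u\ge n$ implies $d_i\le\exp_2(u)$. Hence $d_n\le\exp_{2n}(n)$. In particular,

$$\mathbb P(d_{n_j}\le r_j)\to1 .$$

Apply Lemma 3 with $\alpha=3/2$. Let $\tau_j$ be the first $n\ge n_j$ with $d_n>e^{r_j}$. Before this time, (7) gives $Q^2\le C\exp(Ce^{r_j})=o(N_j)$. So, for large $j$, the lemma applies at every step $n_j<n\le\tau_j\wedge n_{j+1}$. Consequently,

$$F_{n\wedge\tau_j}+C\sum_{n<i\le n_{j+1}}\gamma_i^2\qquad(n_j\le n\le n_{j+1})$$

is a non-negative supermartingale on $\{d_{n_j}\le r_j\}$. On this event, the maximal inequality gives

$$\mathbb P\Big(\max_{n_j\le n\le n_{j+1}}F_n>t\ \Big|\ \mathcal F_{n_j}\Big)\le\frac{F_{n_j}+C/N_j}t,\qquad 0<t\le\cosh(\theta e^{r_j})-1. \tag{22}$$

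Taking the largest allowed $t$ shows that $\mathbb P(\tau_j\le n_{j+1})\to0$.

Put $f_n=\mathbb E[F_n;\ d_{n_j}\le r_j,\ \tau_j\ge n]$ and $t_n=n+N_j$. Since $1-\frac3{2t}\le(1-\frac1t)^{3/2}$, Lemma 3 gives

$$t_n^{3/2}f_n\le t_{n-1}^{3/2}f_{n-1}+Ct_n^{-1/2}.$$

For large $j$, we have $f_{n_j}\le e^{\theta r_j}\le N_j^{1/2}$ and $t_{n_j}\le2N_j$. Summing up to $n_{j+1}=N_j^4$ yields $f_{n_{j+1}}\le C/n_{j+1}$. Therefore $n_jF_{n_j}$ is bounded in probability. By (22), so is $n_j\max_{n_j\le n\le n_{j+1}}F_n$.

Finally, for $n\le n_{j+1}$,

$$A(n)\le A(\exp_4(r_j))=A(n_j)+2n_j+4\le7n_j .$$

Since $d_n^2\le CF_n$, the proposition follows. ∎

## Appendix G. Proof of Proposition 6

Choose $\alpha<2$ with $\alpha a>1$. In both situations, $F_n$ is bounded for each fixed $n$. It is enough to prove that, for large $n$,

$$\mathbb EF_n\le(1-\alpha a/n)\,\mathbb EF_{n-1}+C/n^2, \tag{23}$$

since induction then gives $\mathbb EF_n=O(1/n)$.

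**Item 1.** By (7), the projected estimates satisfy $Q(\Sigma_{n-1})\le(\log n)^C$ for large $n$. Thus Lemma 3 applies to the update before projection.

For large $n$, the ball contains $I$. Nearest-point projection onto a closed convex subset of a Hadamard manifold is $1$-Lipschitz [20, Proposition II.2.4]. Hence the projection does not increase $F$, and (23) follows.

**Item 2.** With $\beta>0$ degrees of freedom, the negative log-likelihood is, up to a constant,

$$\tfrac12\log\det\Sigma+\tfrac{\beta+m}2\log(1+\delta/\beta).$$

It is geodesically convex, because $1+\delta/\beta$ is log-convex along geodesics. The information metric has the form given in Section 3.1, with other positive constants $J_1,J_2$ [14]. The matrix $G$ becomes

$$G=\frac12\Big(\frac{(\beta+m)\delta}{\beta+\delta}\,ww^\dagger-I\Big),$$

so $U$ is uniformly bounded. The proof of Lemma 3 therefore applies with $Q=1$, and without any need for (5). This gives (23). ∎
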